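# How Precisely Can a Latent Distribution Be Learned? Hidden Atoms and Honest Inference in Totally Positive Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian repeated measurements, the CDF and quantiles of a latent type with interval support admit no relevant orthogonal moment. We ask how short a confidence interval for these targets can be if it must cover under every latent distribution. For totally positive measurement kernels, which include one-parameter exponential families, we give an answer for the CDF at every latent distribution and every sample size $n$. Up to constants and a term of order $n^{-1/2}$, the optimal median length at a point is the largest atom that can be placed there without statistical detection. With a fixed number $J\ge2$ of Gaussian measurements of standard deviation $\theta_0$, we obtain exact constants. If the latent density is continuous, positive, and heavier-tailed than every Gaussian, the optimal quantile interval has asymptotic length $2\pi\theta_0/\sqrt{J\log n}$. We also find the constants for Gaussian tails and for interval support. If instead the support has asymptotically $\rho R^2$ points in each of $[0,R]$ and $[-R,0]$, root-$n$ inference on the CDF off the support is possible when $J>8\pi\rho\theta_0^2$. Under heavy tails it is impossible when $J<8\pi\rho\theta_0^2$. One band, valid in finite samples, attains these Gaussian benchmarks.

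## 1. Introduction

Studies of teachers, hospitals, and employers observe a few noisy measurements on each of many units. Their questions often concern the distribution of the units' latent types: what share lies below a cutoff, or where the bottom decile ends. Argañaraz and Escanciano (2026), henceforth AE, show that orthogonal moments cannot answer these questions. With Gaussian noise and a latent distribution whose support is a compact interval, CDFs and quantiles lie outside the informative target space, however many measurements are taken.

That result leaves open what can be learned instead. Which feature of the latent distribution determines the attainable precision? How does precision depend on the numbers of units and measurements? Can the parametric rate ever be recovered?

We study these questions for *honest* intervals, which cover under every latent distribution. No such interval for the CDF shrinks uniformly over the model, so we evaluate length at the true distribution. The paper makes four contributions.

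First, we characterize the optimal length for the CDF at every latent distribution, for any totally positive kernel. One obstacle to inference at a point $c$ is evident. If the data cannot exclude an atom at $c$, they cannot tell on which side of $c$ that mass lies. We prove that, up to constants and a term of order $n^{-1/2}$, this is the only obstacle. The result holds in finite samples, with constants that do not depend on the kernel. Its basis is a Chebyshev–Markov–Stieltjes inequality for moments known only approximately.

Second, we compute the exact resolution of the Gaussian model with fixed $J$, for three classes of continuous positive latent densities. For tails heavier than every Gaussian, the optimal quantile interval has length

$$
(1+o(1))\,\frac{2\pi\theta_0}{\sqrt{J\log n}},
$$

whatever the density and the quantile level. Gaussian tails multiply this by an explicit factor. For support $[\underline\alpha,\bar\alpha]$, the setting of AE, the length at a quantile $c$ is asymptotic to $2\pi\sqrt{(c-\underline\alpha)(\bar\alpha-c)}\,\log\log n/\log n$. In that case the number of measurements has no first-order effect.

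Third, we locate the parametric regime of the Gaussian model. Root-$n$ intervals for the CDF require a discrete support. For supports with quadratic growth and heavy tails there is a sharp threshold in $J$, so one additional measurement can make the unsmoothed CDF learnable at the parametric rate.

Fourth, we show that a single confidence band attains these constants and this parametric rate. It is valid in finite samples and uses no knowledge of the regime or of the noise scale.

### 1.1. Relation to the literature

AE characterize regular targets through a range condition and find a resolution frontier for smoothed CDFs. They also treat one-sided orthogonality. We use their operator formulation and their complex growth bound, and we work with moment inequalities.

Minimax deconvolution rates for CDFs and quantiles are known over smoothness classes (Fan, 1991; Hall and Lahiri, 2008). Worst-case Wasserstein rates under Gaussian noise are $(\log n)^{-1/2}$ under moment conditions (Dedecker and Michel, 2013) and $\log\log n/\log n$ under bounded support (Wu and Yang, 2020). The logarithmic orders in our second contribution are therefore familiar. We determine the exact constants, at a given distribution, for intervals that assume no smoothness.

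Ignatiadis and Wager (2022) construct honest intervals for functionals of a latent distribution; our band is an instance of their $F$-localization. Brennan, Vinayak, and Jamieson (2020) and Kline and Walters (2021) bound latent tail probabilities. Our benchmark is in the spirit of Cai, Low, and Xia (2013), and its reduction to a Hellinger modulus is standard (Le Cam, 1986; Donoho and Liu, 1991). Our contribution is to evaluate that modulus. Adaptation to finite supports is studied by Wu and Yang (2020) and Zhang and Volgushev (2026). Theorem 5 also covers infinite supports.

When finitely many moments are known exactly, the range of the CDF at a point equals the largest admissible atom there. This is the classical Chebyshev–Markov–Stieltjes theorem; see Karlin and Studden (1966), Lindsay and Basak (2000), and Kreĭn and Nudel'man (1977), who also treat moments in a box. Theorem 1 gives a version for arbitrary perturbations of the observed law, with constants free of the number of moments.

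Our constructions adapt scaled Gauss–Hermite rules (Karvonen and Särkkä, 2019), moment matching (Wu and Yang, 2020), and entire functions with zeros on both coordinate axes (Ascensi, Lyubarskii, and Seip, 2009).

### 1.2. Roadmap

Section 2 gives the general characterization, and Section 3 evaluates it for Gaussian measurements. Section 4 closes with open questions. Proofs are in Appendices A and B.

## 2. Honest Inference and Hidden Atoms

### 2.1. Setting

A latent type $\alpha$ has distribution $\eta$ on an interval $\mathcal A\subseteq\mathbb R$. Given $\alpha$, a real statistic $Y$ has density $p(\cdot\mid\alpha)$ with respect to a $\sigma$-finite measure $\mu$. We observe $n$ independent draws from the law $P_\eta$ with density $p_\eta=\int p(\cdot\mid\alpha)\,d\eta(\alpha)$. The model places no restriction on $\eta$. The target is $F_\eta(c)=\eta((-\infty,c])$, for $c$ interior to $\mathcal A$.

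**Notation.** The true distribution is $\eta_0$, with corresponding $P_0$, $p_0$, and $F_0$. Both $\mathbb E$ and $\|\cdot\|_2$ refer to $P_0$. Write $Pg=\int g\,dP$ and $H^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2d\mu$. As in AE,

$$
S^*g(\alpha)=\int g(y)\,p(y\mid\alpha)\,d\mu(y).
$$

For bounded $g$, let

$$
d_g(P,Q)=\sup_I\Big|\int_I g\,d(P-Q)\Big|,
$$

where $I$ ranges over half-lines and $\mathbb R$. Thus $d_1$ is the Kolmogorov distance.

**Assumption 1 (Totally positive kernel).** (i) The map $\alpha\mapsto p(\cdot\mid\alpha)$ is continuous into $L_1(\mu)$. (ii) For every $k$, all $\alpha_1<\dots<\alpha_k$, and all $y_1<\dots<y_k$, we have $\det[p(y_l\mid\alpha_i)]\ge0$.

The assumption holds when $Y$ is the sufficient statistic for any number of measurements from a one-parameter exponential family, with natural parameter continuous and increasing in $\alpha$ (Karlin, 1968). Gaussian, binomial, Poisson, and gamma measurements are covered.

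**Definition 1 (Optimal length).** Fix $\zeta\in(0,1/4)$. A possibly randomized interval $I_n$ is *honest* if it covers $F_\eta(c)$ with probability at least $1-\zeta$ under every $\eta$. The optimal length at $\eta_0$ is

$$
L_n(c)=\inf\big\{l:\ P_0^n(|I_n|\le l)\ge\tfrac12\ \text{ for some honest } I_n\big\}.
$$

Define $L_n^{\rm q}(\varphi)$ in the same way for the quantile $\inf\{x:F_\eta(x)\ge\varphi\}$, where $0<\varphi<1$.

The interval in this definition may be tailored to $\eta_0$. A lower bound on $L_n$ therefore applies to every honest procedure, even one built on a correct guess of the truth.

### 2.2. One-sided moments

Let

$$
\mathcal G_c=\{g \text{ bounded}:\ S^*g\ge0\text{ on }\mathcal A,\ \ S^*g(c)=1\}.
$$

Each $g\in\mathcal G_c$ gives the moment inequality $\eta(\{c\})\le P_\eta g$. On its face this restricts only the mass at $c$. Under total positivity it also restricts the whole mass to the left of $c$.

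**Theorem 1 (Chebyshev–Markov–Stieltjes inequality with noise).** *Let Assumption 1 hold. Let $\eta_1,\eta_2$ be latent distributions with CDFs $F_1,F_2$ and observed laws $P_1,P_2$. For every $g\in\mathcal G_c$,*

$$
F_1(c)-F_2(c-)\ \le\ \tfrac12(P_1g+P_2g)+d_1(P_1,P_2)+d_g(P_1,P_2).
$$

If $P_1=P_2$, the last two terms vanish and the classical bound remains. In general, the triangle inequality gives

$$
F_1(c)-F_2(c-)\le \mathbb E[g]+\sum_{k=1}^2\Big\{d_1(P_k,P_0)+\tfrac32\,d_g(P_k,P_0)\Big\}.\tag{2.1}
$$

### 2.3. Optimal length

**Definition 2 (Hidden mass).** For $t>0$, let

$$
a_c(t)=\sup\{\eta(\{c\}):\ H^2(P_\eta,P_0)\le t\},
$$

$$
\Lambda_c(t)=\inf_{g\in\mathcal G_c}\big\{\mathbb E[g]+\sqrt t\,\|g\|_2+t\,\|g\|_\infty\big\}.
$$

Thus $a_c(1/n)$ is the largest atom at $c$ that $n$ observations cannot reliably detect. The convex program $\Lambda_c$ trades the slack of a moment inequality against its sampling error.

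**Theorem 2 (Hidden atoms determine optimal length).** *Let Assumption 1 hold. There is a constant $C$, depending only on $\zeta$, such that for every $\eta_0$, every interior $c$, and every $n$,*

$$
\max\Big\{a_c\Big(\frac1{Cn}\Big),\ \frac{F_0(c)\{1-F_0(c)\}}{C\sqrt n}\Big\}\ \le\ L_n(c)\ \le\ a_c\Big(\frac Cn\Big)+\frac C{\sqrt n}.
$$

*Moreover, for $0<t\le1$,*

$$
a_c(t/8)\le\Lambda_c(t)\le a_c(12t)+2\sqrt t .\tag{2.2}
$$

The function $a_c$ is concave because $H^2$ is convex. Hence, when $0<F_0(c)<1$,

$$
L_n(c)\ \asymp\ a_c(1/n)+n^{-1/2}\ \asymp\ \Lambda_c(1/n)+n^{-1/2},
$$

with constants depending only on $\zeta$ and $F_0(c)$. No smoothness, support, tail, or identification condition is imposed.

The program $\Lambda_c$ extends the relevance analysis of AE to targets that fail their range condition. In their reproducing kernel Hilbert space, the norm of a function $G$ is the least value of $\|g\|_2$ with $S^*g=G$. Precision for the CDF depends on how sharply a nonnegative member of that space can peak at $c$ before its moment becomes too noisy.

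## 3. Gaussian Repeated Measurements

### 3.1. Model and confidence band

Let

$$
Y_{ik}=\alpha_i+\theta_0u_{ik},\qquad i\le n,\quad k\le J,
$$

where the $u_{ik}$ are standard normal, independent of each other and of the types. Here $\mathcal A=\mathbb R$ and $J\ge2$ is fixed. Put $\sigma=\theta_0/\sqrt J$.

We compute $L_n$ and $L_n^{\rm q}$ with $\theta_0$ known, which only strengthens lower bounds. The unit mean is then sufficient, and it plays the role of $Y$ in Section 2. The procedure below treats $\theta_0$ as unknown.

Let $\hat P_n$ be the empirical law of the unit means and $P_{\theta,\eta}$ their population law. Let $\hat\theta^2$ be the pooled within-unit variance. Consider the statistics

$$
d_1(\hat P_n,P_{\theta,\eta}),\qquad
\sup_{\text{intervals }I}\big|\hat P_n(I)^{1/2}-P_{\theta,\eta}(I)^{1/2}\big|,\qquad
|\log(\hat\theta/\theta)|.\tag{3.1}
$$

At the true parameter, each has a distribution that does not depend on that parameter. Let $\mathcal C_n$ be the set of $(\theta,\eta)$ at which none exceeds its $1-\zeta/3$ quantile. For fixed $\theta$, the constraints are linear in $\eta$.

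For each target, report the smallest closed interval containing its values over $\mathcal C_n$. Write $W_n(c)$ and $W_n^{\rm q}(\varphi)$ for the lengths for the CDF and the quantile, set to zero if $\mathcal C_n$ is empty.

**Theorem 3 (Validity and adaptation).** *For every $n$ and every $(\theta_0,\eta_0)$, these intervals cover all their targets simultaneously with probability at least $1-\zeta$. If $\int e^{\epsilon|\alpha|}d\eta_0<\infty$ for some $\epsilon>0$, then, with probability tending to one,*

$$
W_n(c)\le L_m(c)\quad\text{for all }c,\qquad m=\lfloor n/(\log n)^{13}\rfloor .
$$

We have not optimized the power of the logarithm. In the regimes below, the band does better than this general guarantee.

### 3.2. An exact resolution frontier

**Assumption 2 (Latent density).** The law $\eta_0$ has a density $f$, and one of the following holds.

- **(a)** $f$ is continuous and positive on $\mathbb R$, and $-2x^{-2}\log f(x)\to\kappa_0\in[0,\infty)$ as $|x|\to\infty$.
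- **(b)** $f$ is continuous and positive on $[\underline\alpha,\bar\alpha]$ and zero elsewhere, and $\underline\alpha<c<\bar\alpha$.

Student, logistic, and Laplace densities satisfy (a) with $\kappa_0=0$. A normal density with variance $\tau^2$ has $\kappa_0=\tau^{-2}$. Define the resolution $\Delta_n$ by Table 1.

**Table 1. Resolution of the Gaussian model**

| Latent distribution | $\Delta_n$ |
|---|---|
| (a), $\kappa_0=0$ | $\dfrac{2\pi\sigma}{\sqrt{\log n}}$ |
| (a), $\kappa_0>0$ | $\dfrac{2\pi\sigma}{\sqrt{\log n}}\Big\{\dfrac{(\lambda/2)\coth(\lambda/2)}{\cosh\lambda}\Big\}^{1/2}$, where $\cosh\lambda=1+\kappa_0\sigma^2$ |
| (b) | $2\pi\sqrt{(c-\underline\alpha)(\bar\alpha-c)}\ \dfrac{\log\log n}{\log n}$ |

**Theorem 4 (Exact optimal length).** *In the Gaussian model, let Assumption 2 hold and put $\varphi=F_0(c)$. As $n\to\infty$,*

$$
L_n(c)\sim f(c)\Delta_n,\qquad L_n^{\rm q}(\varphi)\sim\Delta_n .
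$$

*The band attains both constants:*

$$
W_n(c)\le\{1+o_p(1)\}f(c)\Delta_n,\qquad W_n^{\rm q}(\varphi)\le\{1+o_p(1)\}\Delta_n .
$$

The least favorable distributions replace the density near $c$ by atoms spaced about $\Delta_n$ apart. They exist however smooth $f$ is, so smoothness of the true density does not shorten honest intervals. Simultaneous coverage and ignorance of $\theta_0$ cost nothing to first order.

When $\kappa_0=0$, halving the leading term takes either $4J$ measurements or $n^4$ units. In case (b), the least favorable distributions are supported in $[\underline\alpha,\bar\alpha]$, so knowing the support does not change the constant.

### 3.3. When is the parametric rate attainable?

Let $\mathcal S$ be the support of $\eta_0$. Say that $\mathcal S$ has *growth* $\rho$ if the numbers of its points in $[0,R]$ and in $[-R,0]$, divided by $R^2$, have finite limits whose maximum is $\rho$. Finite sets and lattices have growth zero.

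**Theorem 5 (Parametric regime).** *Consider the Gaussian model.*

*(i) Suppose $\liminf_n\sqrt n\,L_n(c)<\infty$. Then some $g\in L_2(P_0)$ satisfies $S^*g\ge0$, $S^*g(c)=1$, and $S^*g=0$ on $\mathcal S$. In particular, $c\notin\mathcal S$ and $\mathcal S$ has no finite accumulation point.*

*(ii) If $\mathcal S$ has growth $\rho$ and $J>8\pi\rho\theta_0^2$, then $W_n(c)=O_p(n^{-1/2})$ for every $c\notin\mathcal S$.*

*(iii) If $\mathcal S$ has growth $\rho$, $J<8\pi\rho\theta_0^2$, and $\log p_0(y)=o(y^2)$ as $|y|\to\infty$, then $\sqrt n\,L_n(c)\to\infty$ for every $c$.*

For bounded supports, root-$n$ intervals therefore exist exactly when $\mathcal S$ is finite and $c\notin\mathcal S$. For unbounded supports the number of measurements matters. Let $\theta_0=1$, and let $\eta_0$ put mass proportional to $k^{-2}$ on each of $\pm\sqrt k$, $k\ge1$. Honest root-$n$ inference on the CDF between the atoms is possible with 26 measurements per unit and impossible with 25. This does not conflict with AE, whose impossibility result assumes interval support.

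## 4. Concluding Remarks

A target without a relevant orthogonal moment can still have a sharp efficiency theory. For the CDF in a totally positive mixture, the governing quantity is the largest undetectable atom. It yields exact lengths for the Gaussian models of Assumption 2, and a measurement threshold for discrete latent laws.

We have not determined exact constants for threshold-policy gains or for non-Gaussian kernels. The boundary case $J=8\pi\rho\theta_0^2$ also remains open. Theorem 4 is asymptotic on a logarithmic scale, so at a given sample size the finite-sample bounds of Theorem 2 are the applicable statement.

# Appendix: Proofs

## A. Proofs for Section 2

### A.1. A finite inequality

We use two classical facts (Whitney, 1952; Loewner, 1955; see Fomin and Zelevinsky, 2000). A square matrix with nonnegative minors is a limit of matrices with positive minors. A square matrix with positive minors is a product of positive diagonal matrices and matrices $I+sE_{i,i\pm1}$ with $s>0$, where $E_{i,l}$ is a matrix unit.

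**Lemma 6.** *Let $T$ be a stochastic matrix with nonnegative minors, $\nu$ a row vector, and $g$ a column vector. Put $q=\nu T$ and $G=Tg$. If $G_c=1$ for a row index $c$, then*

$$
\sum_{i<c}\nu_i+\frac{\nu_c}2\ \le\ \max_{j\ge0}\sum_{l\le j}q_l+\frac12\sum_{i\ne c}|\nu_iG_i|+\frac D2,
$$

*where $D=\max_{j\ge0}\big|\sum_{l\le j}q_lg_l-\sum_{l>j}q_lg_l\big|$.*

**Proof.** *Step 1: splits and merges.* The inequality is preserved under limits in $(T,\nu,g)$, with $g$ rescaled to keep $G_c=1$. Repeating the last row with $\nu_i=0$, or appending zero columns, makes $T$ square. By approximation and row normalization, we may assume its minors are positive.

Factor $T=B_1\cdots B_r$ as above. Let $N_k$ be the diagonal matrix with diagonal $B_{k+1}\cdots B_r\mathbf 1$, so that $N_0=N_r=I$. Replacing $B_k$ by $N_{k-1}^{-1}B_kN_k$ makes every factor stochastic. Each factor is then the identity, or moves a fraction of the mass at one site to a neighboring site.

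Thus $T$ is a composition of operations of two kinds on an ordered list of sites. A *split* replaces one site by two adjacent sites, reached with positive probabilities. A *merge* replaces two adjacent sites by one.

Give each site a mass $m$ by pushing $\nu$ forward, and a value $u$ by taking conditional expectations of $g$ backward. The operations have the following properties.

- At a split, both new masses have the sign of the old mass. The old value is an average of the new values.
- At a merge, all three sites have the same value.
- Both $m$ and $mu$ are additive under both operations.

Each mass is a nonzero linear form in $\nu$, and each value is a nonzero linear form in $g$. After a perturbation, we may assume that none vanishes.

A *gap* is a position between adjacent sites or at an end of the list. Let $V$ and $\Psi$ be the sums of $m$ and of $mu$ to its left. By additivity, both are constant while the gap exists. Splits create gaps and merges destroy them. Call a gap *initial* or *terminal* if it belongs to the first or last list.

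*Step 2: the minimum of $\Psi$ is attained at an initial or terminal gap.* Suppose a minimizing gap is neither. Throughout its existence, the site on its left has $mu<0$ and the site on its right has $mu>0$.

When one of these sites is replaced, either the sign of $m$ is preserved (a split) or $u$ is preserved (a merge). Since the sign of $mu$ is fixed, the signs of both $m$ and $u$ stay fixed on each side.

The gap is created by a split, so the two sides have the same sign of $m$. It is destroyed by a merge, so they have the same sign of $u$. They therefore have the same sign of $mu$, a contradiction.

*Step 3: a path of increasing values.* Start at site $c$. When the current site splits, follow the new site with the larger value. When it merges, follow the merged site. The values visited satisfy $1=u_0\le u_1\le\dots\le u_K$.

Consecutive visited sites share an adjacent gap. For $1\le k\le K$, let $(V_k,\Psi_k)$ be the coordinates of the gap shared by visited sites $k-1$ and $k$. Let $(V_{K+1},\Psi_{K+1})$ be those of a terminal gap adjacent to the last site. Let $(V_0,\Psi_0)$ be the average over the two gaps adjacent to $c$. Then $V_0$ is the left side of the claim, and

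$$
\Psi_k-\Psi_{k+1}=u_k(V_k-V_{k+1}),\qquad 0\le k\le K .
$$

The weights $1/u_k$ are positive and nonincreasing, and the first is one. Summation by parts gives

$$
V_0-V_{K+1}=\sum_{k=0}^K\frac{\Psi_k-\Psi_{k+1}}{u_k}\le\max_{k\ge1}(\Psi_0-\Psi_k)\le\Psi_0-\min\Psi .
$$

Also $V_{K+1}\le\max_j\sum_{l\le j}q_l$.

*Step 4: initial and terminal gaps.* Let $\Sigma=\sum_i\nu_iG_i=\sum_lq_lg_l$, so that $|\Sigma|\le D$. We have

$$
\Psi_0=\frac\Sigma2+\frac12\Big(\sum_{i<c}\nu_iG_i-\sum_{i>c}\nu_iG_i\Big).
$$

At a terminal gap, $|\Psi-\Sigma/2|\le D/2$. At an initial gap, $\Psi$ equals $\sum_{i\le j}\nu_iG_i$ with $j<c$, or $\Sigma-\sum_{i>j}\nu_iG_i$ with $j\ge c$. In those two cases $\Psi_0-\Psi$ has the form $\pm\Sigma/2+\frac12\sum_{i\ne c}\pm\nu_iG_i$.

In every case, $\Psi_0-\Psi\le\frac12\sum_{i\ne c}|\nu_iG_i|+D/2$. Steps 2 and 3 complete the proof. ∎

### A.2. Proof of Theorem 1

First let $\eta_1,\eta_2$ be finitely supported. Let $g$ be constant on the cells of a finite partition of $\mathbb R$ into intervals, with $S^*g(c)=1$. Form the matrix of cell probabilities, with rows indexed by the two supports and $c$. Its minors are nonnegative, by integrating the determinants in Assumption 1.

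Apply Lemma 6 with $\nu=\eta_1-\eta_2$, and add $\frac12(\eta_1+\eta_2)(\{c\})$ to both sides. This gives

$$
F_1(c)-F_2(c-)\le d_1(P_1,P_2)+d_g(P_1,P_2)+\tfrac12\int|S^*g|\,d(\eta_1+\eta_2).
$$

Step functions are dense in $L_1(P_1+P_2+P_{\delta_c})$, so the inequality extends to every bounded $g$ with $S^*g(c)=1$. For $g\in\mathcal G_c$, the integral equals $P_1g+P_2g$.

For general $\eta_k$, discretize over finer and finer finite partitions into intervals, with $\{c\}$ as one cell. This preserves $F_k(c)$ and $F_k(c-)$. The observed laws converge in total variation by Assumption 1(i), so the inequality passes to the limit. ∎

### A.3. Proof of Theorem 2

Let $\omega_c(t)$ be the length of the range of $F_\eta(c)$ over $\{\eta:H^2(P_\eta,P_0)\le t\}$.

*Reduction to the modulus.* We show that, for a constant $C_0=C_0(\zeta)$,

$$
\omega_c\big(1/(C_0n)\big)\le L_n(c)\le\omega_c(C_0/n).\tag{A.1}
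$$

Suppose two latent laws both satisfy $H^2(P_\eta,P_0)\le1/(C_0n)$. Their $n$-sample laws are within total variation $\sqrt{2/C_0}$ of $P_0^n$. An honest interval then contains both target values with $P_0^n$-probability at least $1-2\zeta-2\sqrt{2/C_0}$, which exceeds $1/2$ for large $C_0$. This proves the lower bound. The same two-point argument applies to quantiles.

For the upper bound we use Le Cam (1986, Section 16.4). If a dominated convex set of laws has $H^2(\cdot,P_0)\ge t$, some test of that set against $P_0$ has both error probabilities at most $e^{-nt}$.

Take $t=\log(1/\zeta)/n$, and let $[l,u]$ be the closure of the range defining $\omega_c(t)$. Test the two convex sets $\{F_\eta(c)<l\}$ and $\{F_\eta(c)>u\}$. Report $[l,u]$ if both are rejected, and $[0,1]$ otherwise. This interval is honest, and it equals $[l,u]$ with $P_0^n$-probability at least $1-2\zeta$.

*Proof of (2.2).* With $r=\sqrt p-\sqrt{p_0}$, we have $p-p_0=2r\sqrt{p_0}+r^2$. Hence $H^2(P,P_0)\le t$ implies

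$$
d_g(P,P_0)\le2\sqrt{2t}\,\|g\|_2+2t\,\|g\|_\infty.\tag{A.2}
$$

Together with $\eta(\{c\})\le P_\eta g$, this gives $a_c(t/8)\le\Lambda_c(t)$.

For the other inequality, fix $0<A<\Lambda_c(t)$. Consider the convex subsets of $L_1(\mu)$

$$
\mathcal D=\{p_0+\sqrt t\,sp_0+te:\ \|s\|_2\le1,\ \|e\|_{L_1(\mu)}<1\},\qquad
\mathcal E=\{p_\eta:\ \eta\ge A\delta_c\},
$$

where $\eta$ ranges over finite measures. The set $\mathcal D$ is open.

If the sets were disjoint, the Hahn–Banach theorem would give a nonzero bounded $g$ with

$$
\mathbb E[g]+\sqrt t\,\|g\|_2+t\,\|g\|_\infty\le\inf_{\eta\ge A\delta_c}\int S^*g\,d\eta .
$$

The infimum is then finite. This forces $S^*g\ge0$, and the infimum equals $A\,S^*g(c)$. The left side is positive, so $S^*g(c)>0$. Rescaling $g$ contradicts $A<\Lambda_c(t)$.

Thus some $\eta\ge A\delta_c$ has $p_\eta\in\mathcal D$. Its total mass is at most $1+2\sqrt t$, and

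$$
(\sqrt{p_\eta}-\sqrt{p_0})^2\le\min\{(p_\eta-p_0)^2/p_0,\ |p_\eta-p_0|\}\le4ts^2p_0+2t|e| .
$$

Normalizing $\eta$ at most doubles the $L_2(\mu)$ distance between the root densities. The normalized law therefore has $H^2\le12t$ and mass at least $A-2\sqrt t$ at $c$. This proves (2.2).

*Conclusion.* Since $d_1\le\sqrt2H$, inequalities (2.1) and (A.2) give

$$
\omega_c(t)\le\Lambda_c(72t)+3\sqrt t .
$$

With (A.1) and (2.2), this proves the upper bound for $n\ge72C_0$. For smaller $n$, enlarge $C$ and use $L_n\le1$.

For the first lower bound, move an atom at $c$ slightly to the right. This lowers $F_\eta(c)$ by $\eta(\{c\})$ and changes $P_\eta$ arbitrarily little. Hence $a_c(t)\le\omega_c(2t)$.

For the second, tilt $\eta_0$ by the factor $1+s\{\mathbf 1(\alpha\le c)-F_0(c)\}$ with $0<s\le1$. This shifts the target by $sF_0(c)\{1-F_0(c)\}$ and gives $H^2\le s^2$. Apply (A.1). ∎

## B. Proofs for Section 3

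We rescale so that $\sigma=1$. Write $\phi$ for the standard normal density, $P_\eta=P_{\theta_0,\eta}$, and $z=x+iy$. Constants $C$ may depend on $\eta_0$ and on fixed tuning parameters, but not on $n$.

### B.1. The confidence set

**Lemma 7.** *We have $\sup_{(\theta,\eta)\in\mathcal C_n}d_1(P_\eta,P_0)=O_p(n^{-1/2})$. If $\eta_0$ has a finite exponential moment, then with probability tending to one,*

$$
\sup_{(\theta,\eta)\in\mathcal C_n}H^2(P_\eta,P_0)\le(\log n)^{12}/n .
$$

**Proof.** At the truth, the first and third statistics in (3.1) are $O_p(n^{-1/2})$, and their critical values are $O(n^{-1/2})$. Convolution contracts Hellinger distance, so $H(P_{\theta,\eta},P_\eta)\le C|\theta-\theta_0|$. This proves the first claim. For the second, it now suffices to bound $H(P,P_0)$ for $P=P_{\theta,\eta}$.

Let $\ell=\log n$. By the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1), the second statistic at the truth exceeds $s$ with probability at most $8(2n+1)^2e^{-ns^2/4}$. So, with probability tending to one, $|P(I)^{1/2}-P_0(I)^{1/2}|\le\ell/\sqrt n$ throughout $\mathcal C_n$ and for every interval $I$. Consequently,

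$$
|P(I)-P_0(I)|\le e(I):=2\ell\sqrt{P_0(I)/n}+\ell^2/n .
$$

Choose $R=C\ell$ with $P_0(|Y|>R)\le1/n$. The region $|Y|>R$ contributes $O(\ell^2/n)$ to $H^2$.

For $|v|\le R$, let $I=[v,v+1/\ell]$ and $U(z)=\int_v^z(p-p_0)$. Then $|U|\le e(I)$ on $I$. The function $U$ is entire and bounded by a constant on the unit disc around $v$. For large $n$, its Taylor polynomial of degree $\lceil\ell\rceil$ at $v$ is therefore within $1/n$ of it on $I$.

Markov's inequality bounds the derivative of a polynomial of degree $k$ on $I$ by $2k^2/|I|$ times its supremum. Applied to the Taylor polynomial, it gives $|p(v)-p_0(v)|\le C\ell^3e(I)$.

For $v'\in I$ we have $\phi(v'-\alpha)\le C\phi(v-\alpha)+1/n$, as is seen by separating the cases $|v-\alpha|\le\ell$ and $|v-\alpha|>\ell$. Hence $P_0(I)\le Cp_0(v)+1/n$, and

$$
|p(v)-p_0(v)|\le C\ell^5\big\{\sqrt{p_0(v)/n}+1/n\big\}.
$$

It follows that $(\sqrt p-\sqrt{p_0})^2\le C\ell^{10}/n$ on $[-R,R]$. Integration gives $H^2(P,P_0)\le C\ell^{11}/n$. ∎

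**Proof of Theorem 3.** Coverage follows from the union bound. By Lemma 7, with probability tending to one, $W_n(c)\le\omega_c((\log n)^{12}/n)$ for all $c$. Apply the lower bound in (A.1) at sample size $m$. ∎

### B.2. Analytic preliminaries

For $g\in L_2(P_0)$, the function $G=S^*g$ is entire. As in AE, Cauchy–Schwarz gives

$$
|G(z)|^2\le\|g\|_2^2\;e^{y^2}\int\frac{\phi(v-x)^2}{p_0(v)}\,dv .\tag{B.1}
$$

The integral is locally bounded in $x$ for every $\eta_0$, because $p_0(v)\ge C^{-1}\phi(|v|+C)$. If $p_0(v)\ge C^{-1}e^{-sv^2}$ with $0<s<1$, the integral is at most $C'e^{sx^2/(1-s)}$.

**Lemma 8 (Deconvolution).** *Let $G$ be entire and real on $\mathbb R$, with $|G(z)|\le Me^{Ax^2+By^2}$, where $|A|<1/2$ and $B<1/2$. Put $g(v)=\int G(v+it)\phi(t)\,dt$. Then $S^*g=G$, and*

$$
|g(v)|+\frac{|g'(v)|}{1+|v|}\le C_{A,B}\,M\exp\Big(\frac{Av^2}{1+2A}\Big).
$$

*If $A<0$, then $d_g\le C'_{A,B}\,M\,d_1$.*

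**Proof.** The value $S^*g(\alpha)$ is the average of $G$ under a rotation-invariant Gaussian centered at $\alpha$. It equals $G(\alpha)$ by the mean value property.

Shifting the contour gives, for any real $x$,

$$
g(v)=(2\pi)^{-1/2}\int G(x+it)\,e^{(x+it-v)^2/2}\,dt .
$$

Bound this expression and its $v$-derivative at $x=v/(1+2A)$. The last claim follows by integration by parts. ∎

Let $h_j$ be the orthonormal Hermite functions, so that $e^{t^2/2}h_j(t)$ is a polynomial of degree $j$. We use three classical facts (Szegő, 1975).

**(H1)** Mehler's formula: for $s>0$,

$$
\sum_je^{-js}|h_j(z)|^2=\{\pi(1-e^{-2s})\}^{-1/2}\exp\{-x^2\tanh(s/2)+y^2\coth(s/2)\}.
$$

**(H2)** The Gauss rule at the zeros $t_k$ of $h_j$ has positive symmetric weights $w_k$, with $\sum_kw_k\Theta(t_k)=\int\Theta$ whenever $e^{t^2}\Theta(t)$ is a polynomial of degree less than $2j$. For odd $j$, the weight at zero is

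$$
w_0=\int\Big\{\frac{h_j(t)}{t\,h_j'(0)}\Big\}^2dt=\frac2{h_j'(0)^2}\sim\frac\pi{\sqrt{2j}} .
$$

Also $\sup_{\mathbb R}|h_j|\to0$.

**(H3)** Plancherel–Rotach asymptotics: locally uniformly in $\operatorname{Re}\xi>0$,

$$
j^{-1}\log\big|h_j(\sqrt{2j}\cosh\xi)\big|^2\to\operatorname{Re}(2\xi-\sinh2\xi).
$$

Szegő's Theorem 8.22.9 gives (H3) for real $\xi$. All zeros of $h_j$ lie in $[-\sqrt{2j+1},\sqrt{2j+1}]$, so the normalized logarithmic derivatives are locally bounded, and Vitali's theorem extends the limit to complex $\xi$.

For $\kappa>0$, define $\lambda,\gamma>0$ by $\cosh\lambda=1+\kappa$ and $\gamma^2=\frac12\cosh\lambda\,\tanh(\lambda/2)$. Then

$$
\gamma^2\coth\frac\lambda2=\frac{1+\kappa}2,\qquad
\gamma^2\tanh\frac\lambda2=\frac\kappa2-\frac{\kappa}{2(2+\kappa)},\qquad
\gamma^2\tanh\lambda=\frac\kappa2 .\tag{B.2}
$$

The entry of Table 1 at index $\kappa$ equals $\pi\gamma^{-1}\sqrt{\lambda/\log n}$. Its constant is continuous on $[0,\infty)$.

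### B.3. Proof of Theorem 4

We construct one-sided moments and least favorable distributions with matching constants. In both lemmas, Assumption 2 holds, $c_n\to c$, and $\delta>0$ is fixed. The tuning parameter $\epsilon>0$ is chosen small in terms of $\delta$.

**Lemma 9 (Moments).** *There are $\beta>0$ and $g_n\in\mathcal G_{c_n}$ such that, for large $n$,*

$$
\mathbb E[g_n]\le(1+\delta)f(c)\Delta_n .
$$

*In case (a) with $\kappa_0>0$, they satisfy $\|g_n\|_2^2+\|g_n\|_\infty\le n^{1-\beta}$. In the other cases, $d_{g_n}\le n^{1/2-\beta}d_1$.*

**Proof.** Translate so that $c_n=0$. In each case we give $G\ge0$ with $G(0)=1$ and obtain $g_n$ from Lemma 8. Then $\mathbb E[g_n]=\int G\,d\eta_0$.

*Case (a), $\kappa_0=0$.* Let $b=(1-\epsilon)\sqrt{\log n}$ and

$$
G(z)=\Big\{\frac{\sin(bz/2)}{bz/2}\Big\}^2e^{-sz^2},
$$

with $s>0$ small. The first factor has integral $2\pi/b$ and is $O(b^{-2})$ on the real line away from zero. Thus $\int G\,d\eta_0\le\{1+o(1)\}2\pi f(c)/b$. Moreover,

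$$
|G(z)|\le e^{b|y|-sx^2+sy^2}\le e^{b^2/(2-8s)}\,e^{-sx^2+(1/2-s)y^2}.
$$

For small $s$, the prefactor is a power of $n$ with exponent below $1/2$. Lemma 8 applies with $A<0$.

*Case (a), $\kappa_0>0$.* Take $\kappa=(1-\epsilon)\kappa_0$ and odd $j\sim(1-\epsilon)\log n/(2\lambda)$. Let

$$
G(z)=\Big\{\frac{h_j(\gamma z)}{\gamma z\,h_j'(0)}\Big\}^2e^{\kappa z^2/2}.
$$

The integral $\int e^{\kappa x^2/2}d\eta_0$ is bounded in $n$. By (H2), the region outside a fixed neighborhood of zero contributes $o(j^{-1/2})$. Hence

$$
\int G\,d\eta_0\le\{1+o(1)\}\frac{\pi f(c)}{\gamma\sqrt{2j}} .
$$

By (H1), and the maximum principle near zero, for every $s>0$,

$$
|G(z)|\le C_s\,e^{js}\,e^{A_sx^2+B_sy^2},\qquad
A_s=\frac\kappa2-\gamma^2\tanh\frac s2,\quad B_s=\gamma^2\coth\frac s2-\frac\kappa2 .
$$

By (B.2), for $\lambda<s\le2\lambda$ we have $B_s<1/2$ and $0\le A_s\le\kappa/\{2(2+\kappa)\}$. Also $A_{2\lambda}=0$.

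Lemma 8 with $s=2\lambda$ gives $\|g_n\|_\infty\le Ce^{2j\lambda}=n^{1-\epsilon+o(1)}$. With $s=(1+\epsilon)\lambda$ it gives

$$
g_n(v)^2\le n^{1-\epsilon^2+o(1)}\exp\Big\{\frac{\kappa v^2}{2(1+\kappa)}\Big\}.
$$

The last factor has $P_0$-mean $\sqrt{1+\kappa}\int e^{\kappa x^2/2}d\eta_0$, which is bounded.

*Case (b).* Temporarily map the support onto $[-1,1]$. Let $T_k$ be the Chebyshev polynomials, and put

$$
K(x)=1+2\sum_{k=1}^jT_k(x)T_k(c_n),\qquad Q=K/K(c_n),\qquad j\sim\frac{(1-\epsilon)\log n}{2\log\log n}.
$$

Here $K(c_n)=j+O(1)$. The integral of $Q^2$ against the arcsine density $\{\pi\sqrt{1-x^2}\}^{-1}$ is $1/K(c_n)$. The Christoffel–Darboux formula gives $|K(x)|\le2/|x-c_n|$ on $[-1,1]$. Therefore

$$
\int Q^2d\eta_0\le\{1+o(1)\}\,\pi\sqrt{1-c^2}\,f(c)/j .
$$

Return to the coordinates with $\sigma=1$ and $c_n=0$, and set $G(z)=Q(z)^2e^{-z^2/4}$. Since $|Q(z)|\le C^j(1+|z|)^j$,

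$$
|G(z)|\le(Cj)^je^{-x^2/8+3y^2/8},\qquad (Cj)^j=n^{(1-\epsilon)/2+o(1)} .
$$

Lemma 8 applies with $A<0$. ∎

**Lemma 10 (Least favorable distributions).** *There are $\eta_n$ with $H^2(P_{\eta_n},P_0)=o(1/n)$ such that, for large $n$, both $F_{\eta_n}(c_n)-F_0(c_n)$ and $F_0(c_n)-F_{\eta_n}(c_n-)$ are at least $(1-\delta)f(c)\Delta_n/2$.*

**Proof.** *Case (a): construction.* Write $f_c=f(c)$, translate so that $c_n=0$, and take $\kappa=\kappa_0+\epsilon$. The latent density is at least $C^{-1}e^{-\kappa x^2/2}$. For a large fixed $b$ and all large $n$, it therefore dominates

$$
\tilde f(x)=(1-\epsilon)f_c\Big(\frac{\sin bx}{bx}\Big)^2e^{-\kappa x^2/2}.
$$

Take odd $j\sim(1+\epsilon)\log n/(2\lambda)$, and replace $\tilde f$ by its scaled Gauss rule. The perturbation is

$$
\nu=\gamma^{-1}\sum_kw_k\tilde f(t_k/\gamma)\,\delta_{t_k/\gamma}-\tilde f(x)\,dx .
$$

The measure $\eta_0+\nu$ is nonnegative. The perturbation is symmetric, and

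$$
\nu(\{0\})\sim(1-\epsilon)\,\pi f_c/(\gamma\sqrt{2j}).
$$

We claim that

$$
\sup_{\|g\|_2\le1}\Big|\int S^*g\,d\nu\Big|\le e^{-j\lambda+o(j)}=o(n^{-1/2}).\tag{B.3}
$$

The left side equals $\{\int(\nu*\phi)^2/p_0\}^{1/2}$, and it also bounds $|\nu(\mathbb R)|$. Given (B.3), symmetry shows that the normalization of $\eta_0+\nu$ has all the required properties.

*Case (a): proof of (B.3).* Let $\Theta(z)=\gamma^{-1}(S^*g)(z/\gamma)\,\tilde f(z/\gamma)$. Then

$$
\int S^*g\,d\nu=\sum_kw_k\Theta(t_k)-\int\Theta .
$$

Since $p_0(v)\ge C^{-1}\exp[-\kappa v^2/\{2(1+\kappa)\}]$, (B.1) and (B.2) give

$$
|\Theta(z)|\le C\exp\{C|y|-x^2\tanh(\lambda/2)+y^2\coth(\lambda/2)\}.\tag{B.4}
$$

Let $\Gamma$ be the ellipse $z=\sqrt{2j}\cosh(\lambda/2+i\vartheta)$, $0\le\vartheta\le2\pi$. For large $j$ it encloses all the nodes. On $\Gamma$, the exponent in (B.4) is $-j\sinh\lambda\cos2\vartheta+O(\sqrt j)$. By (H3),

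$$
\log|h_j(z)|^2=j(\lambda-\sinh\lambda\cos2\vartheta)+o(j)\quad\text{on }\Gamma .
$$

The angular terms cancel, so

$$
\max_\Gamma|\Theta/h_j^2|\le e^{-j\lambda+o(j)}.\tag{B.5}
$$

Let $Q$ be the polynomial of degree less than $2j$ that matches $e^{t^2}\Theta(t)$ and its derivative at the nodes. By (H2), $\int e^{-t^2}Q=\sum_kw_k\Theta(t_k)$. For real $t\notin\Gamma$, the residue theorem gives

$$
\Theta(t)\mathbf 1\{t\text{ inside }\Gamma\}-e^{-t^2}Q(t)=\frac{h_j(t)^2}{2\pi i}\oint_\Gamma\frac{\Theta(z)}{h_j(z)^2}\,\frac{dz}{z-t}.
$$

The functions $h_j^2$ are uniformly bounded probability densities on $\mathbb R$. Hence $\int h_j(t)^2|z-t|^{-1}dt\le C\{1+\log^+(1/|y|)\}$, and the integral of this bound along $\Gamma$ is $O(\sqrt j)$. By (B.5), the right side of the display has $L_1(dt)$ norm at most $e^{-j\lambda+o(j)}$.

Finally, (B.4) bounds the integral of $|\Theta|$ over real $t$ outside $\Gamma$ by $Ce^{-j\sinh\lambda}\le Ce^{-j\lambda}$. This proves (B.3).

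*Case (b).* Map the support onto $[-1,1]$. Write $c=\cos\vartheta_0$ and $c_n=\cos\vartheta_n$, with angles in $(0,\pi)$. Define the trigonometric polynomial

$$
U(\vartheta)=(1-\epsilon)\frac{f(c)}{\sin\vartheta_0}\,\sin^2\vartheta\,\cos^{2k}\Big(\frac{\vartheta-\vartheta_0}2\Big).
$$

For a large fixed $k$, we have $U(-\vartheta_0)\le\epsilon U(\vartheta_0)$ and

$$
U(\vartheta)+U(-\vartheta)\le f(\cos\vartheta)\sin\vartheta\quad\text{on }[0,\pi].
$$

So $\eta_0$ dominates the image under the cosine of the measure $U(\vartheta)d\vartheta$ on the circle.

Obtain $\eta_n$ by replacing that component with the image of masses $(2\pi/m)U(\vartheta)$ at the $m$ points $\vartheta=\vartheta_n+2\pi l/m$, where $m\sim(1+\epsilon)\log n/\log\log n$. This rule is exact for trigonometric polynomials of degree less than $m$. It therefore preserves total mass and all moments of order less than $m-k-2$.

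The event $\{\alpha\le c_n\}$ corresponds to the arc $[\vartheta_n,2\pi-\vartheta_n]$. By the trapezoid rule on this arc, each of the two differences in the statement is at least

$$
\frac\pi m\{U(\vartheta_n)-U(-\vartheta_n)\}-O(m^{-2}),
$$

which gives the required size.

To bound the distance, return to $\sigma=1$ and center $\eta_0$ at its mean. Jensen's inequality gives $p_0\ge\phi/C$. Expanding in Hermite polynomials,

$$
\int\frac{(p_{\eta_n}-p_0)^2}{p_0}\le C\sum_{l\ge m-k-2}\frac{\{\int\alpha^l\,d(\eta_n-\eta_0)\}^2}{l!}\le\frac{C^m}{m!}=n^{-1-\epsilon+o(1)} .\qquad∎
$$

**Proof of Theorem 4.** *Lower bounds.* With $c_n=c$, Lemma 10 hides an atom of mass at least $(1-\delta)f(c)\Delta_n$. Theorem 2 gives the bound on $L_n(c)$.

With $c_n=c\pm(\frac12-\delta)\Delta_n$, the jump of $F_{\eta_n}$ at $c_n$ straddles $\varphi$ for large $n$. The two laws then have $\varphi$-quantiles $(1-2\delta)\Delta_n$ apart. The two-point argument of Section A.3 gives the bound on $L_n^{\rm q}(\varphi)$.

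*Upper bounds.* Let $c_n\to c$ and $(\theta,\eta)\in\mathcal C_n$. Apply (2.1) at $c_n$, with the moment $g_n$, to the pairs $(\eta,\eta_n)$ and $(\eta_n,\eta)$. By Lemmas 7, 9, and 10 and (A.2), all discrepancy terms are $o_p(\Delta_n)$, uniformly over $\mathcal C_n$. Hence

$$
|F_\eta(c_n)-F_0(c_n)|\le\Big\{(1+\delta)-\frac{1-\delta}2+o_p(1)\Big\}f(c)\Delta_n .
$$

Since $\delta$ is arbitrary, the factor in braces can be replaced by $\frac12+o_p(1)$. Taking $c_n=c$ bounds $W_n(c)$.

Now take $c_n^\pm=c\pm(\frac12+\delta)\Delta_n$. With probability tending to one, $F_\eta(c_n^-)<\varphi<F_\eta(c_n^+)$ throughout $\mathcal C_n$. Thus $W_n^{\rm q}(\varphi)\le(1+2\delta)\Delta_n$. The band is honest, so these bounds also apply to $L_n$ and $L_n^{\rm q}$. ∎

### B.4. Proof of Theorem 5

*Part (i).* Let $t_n=1/(12Cn)$, with $C$ from Theorem 2. That theorem gives $\Lambda_c(t_n)=O(\sqrt{t_n})$ along a subsequence. So there are $g_n\in\mathcal G_c$ with $\|g_n\|_2$ bounded and $\mathbb E[g_n]\to0$. Let $g$ be a weak limit point in $L_2(P_0)$.

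By (B.1), the map $g\mapsto S^*g(\alpha)$ is weakly continuous for each $\alpha$. Therefore $G=S^*g$ satisfies $G\ge0$, $G(c)=1$, and $\int G\,d\eta_0=0$. The entire function $G$ vanishes on $\mathcal S$, and its zeros are isolated.

*Part (ii).* Translate so that $c=0$, which does not change $\rho$. In our units the hypothesis is $2\pi\rho<1/4$. Add nonzero points to $\mathcal S$, if necessary, so that both half-lines have limit $\rho$. Define

$$
\Pi(z)=\prod_{s\in\mathcal S}E(z/s),\qquad E(u)=(1-u)^2(1+u^2)e^{2u}.
$$

The product converges because $\log E(u)=O(|u|^3)$ near zero. It is nonnegative on $\mathbb R$, vanishes on $\mathcal S$, and equals one at zero.

To bound its growth, let $N_R=R^{-2}\sum_{s\in\mathcal S}\delta_{s/R}$. These measures converge vaguely to $2\rho|t|\,dt$ and satisfy $N_R([-t,t])\le Ct^2$ for all $t>0$. For $|w|=1$, the function $\log|E(w/t)|$ is upper semicontinuous in $(w,t)$ for $t\neq0$, and is at most $C\min(|t|^{-1},|t|^{-3})$.

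So, along any sequence with $R\to\infty$ and $w_R\to w$ on the unit circle,

$$
\begin{aligned}
\limsup R^{-2}\log|\Pi(Rw_R)|
&\le\int\log|E(w/t)|\;2\rho|t|\,dt\\
&=2\rho\int_0^\infty\log\Big|1-\frac{w^4}{r^2}\Big|\,dr
=2\pi\rho\,|\operatorname{Im}w^2| .
\end{aligned}
$$

The first equality uses $E(u)E(-u)=(1-u^4)^2$.

Choose $b$ with $2\pi\rho<b<1/4$. Then $|\Pi(z)|\le Ce^{b|z|^2}$. The function $G(z)=\Pi(z)e^{-z^2/4}$ satisfies Lemma 8 with $A=b-1/4<0$ and $B=b+1/4<1/2$.

This gives $g\in\mathcal G_c$ with $\mathbb E[g]=0$ and $d_g\le Cd_1$. By (2.1) and Lemma 7, $W_n(c)=O_p(n^{-1/2})$.

*Part (iii).* Suppose the conclusion fails, and take $G$ from part (i). Since $G\ge0$, each point of $\mathcal S$ is a zero of order at least two. By reflection, assume that the positive half-line has limit $\rho$.

The tail condition and (B.1) give $|e^{z^2/4}G(z)|\le C_\epsilon e^{(1/4+\epsilon)|z|^2}$ for every $\epsilon>0$. Thus

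$$
\Phi(w)=e^{(w+1)/4}\,G(\sqrt{w+1})
$$

is analytic and not identically zero on $\operatorname{Re}w\ge0$, with $|\Phi(w)|\le C'_\epsilon e^{(1/4+\epsilon)|w|}$.

Carleman's formula (Levin, 1996, Lecture 24) shows that its positive zeros $w_k$, counted with multiplicity, satisfy

$$
\sum_{1<w_k<R}\Big(\frac1{w_k}-\frac{w_k}{R^2}\Big)\le\frac{1/4+\epsilon}\pi\log R+O(1).
$$

The zeros coming from $\mathcal S$ contribute at least $\{2\rho+o(1)\}\log R$. Hence $8\pi\rho\le1$. In the original units this says $J\ge8\pi\rho\theta_0^2$, a contradiction. ∎
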